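# Uncoordinated Monotone Smoothing in Constrained Gradient-Free Gossip: A Sharp Convergence Threshold That Depends on the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the asynchronous gossip-based gradient-free method for minimizing a sum of $N\ge2$ globally Lipschitz convex functions over a closed convex set on which the minimum is attained. At its $n$th update, each agent uses the step size $1/n$ and a smoothing parameter $\rho(n)$ from a nonincreasing null sequence of its own choice. We prove that all agents converge almost surely to a common optimal point if each sequence satisfies $\sum_n\rho(n)^p(\ln n)^{p-1}/n<\infty$, where $p=(N+1)/(N-1)$. This is weaker than the usual condition $\sum_n\rho(n)/n<\infty$, and it is best possible for constrained problems in dimension at least $N+2$. Below every nonincreasing null sequence that violates it, we construct $N$ nearly equal sequences for which the iterates almost surely oscillate forever on a problem with a compact constraint set.

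## 1. Introduction

Gossip methods are attractive for multiagent optimization because the agents need no common clock. In the gradient-free method of Yuan [1], an agent making its $n$th update takes a step of size $1/n$ along a Gaussian finite difference with smoothing parameter $\mu/n$. The iterates converge almost surely to one optimal point. Remark 2 of [1] points out that the smoothing parameters need no coordination, and Remark 6 adds that they may decay more slowly, for instance as $\mu/\sqrt n$.

We determine how far these two remarks can be taken together. Call a positive nonincreasing sequence tending to zero a *schedule*, and let every agent pick its own. The decisive condition on a schedule $\rho$ turns out to be

$$\sum_{n\ge2}\frac{\rho(n)^p(\ln n)^{p-1}}{n}<\infty,\qquad p=\frac{N+1}{N-1}.\tag{1}$$

It depends on the number $N$ of agents, but not on the graph.

*Literature Review.* Randomized gossip is analyzed in [2], and step sizes based on local update counts are used in [3, 4]. The method of [1] combines these with the Gaussian oracle of [5]. The authors of [6] bound the limiting error of a distributed gradient-free method in terms of the smoothing parameter, and the authors of [7] obtain exact convergence.

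For nonsmooth convex objectives, the weakest sufficient condition for convergence of the iterates that we know in the literature is summability of the step size times the smoothing parameter. It appears in [8, Theorem 1] and in the recent analysis [9]. Its continuous-time analogue is used in [10]. In our setting it reads

$$\sum_n\rho(n)/n<\infty.\tag{2}$$

Nonconvergent trajectories of other convex optimization schemes are constructed in [11], and of a variable-smoothing splitting method in [12]. Those examples do not concern mismatched parameters in a network.

We make two contributions.

(i) For globally Lipschitz convex objectives with a nonempty optimal set, the method converges whenever every agent's schedule satisfies (1) (Theorem 7). This holds in every dimension, and (1) is strictly weaker than (2).

(ii) If a schedule $\rho$ violates (1), the method fails for some schedules bounded by $\rho$, on a constrained problem in dimension $N+2$ (Theorem 9). Each objective in the example has just two linear pieces.

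For example, the bound $\rho^i(n)=O\big(1/(\ln n\,(\ln\ln n)^\alpha)\big)$ guarantees convergence on all such problems exactly when $\alpha>(N-1)/(N+1)$. Condition (2) requires $\alpha>1$.

The proofs borrow three ideas. Comparison with a path of finite length goes back to [13]. Lemma 5 adapts the hyperplane recursion of [14] for chasing nested convex bodies. Enlarging a convex body by a ball and estimating caps, as in Lemma 4, is a classical device in convex approximation; see [15].

*Notation and Terminology.* The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. For $\mu\in\mathbb R^N$, put $|\mu|=\sum_i|\mu^i|$. The all-ones vector is $\mathbf 1$, and $a^+=\max\{a,0\}$. The exponent conjugate to $p$ is $q=(N+1)/2$. The symbol $C_d$ denotes constants depending only on $d$.

## 2. Problem Formulation

**2.1. Constrained Multiagent Optimization.** The $N\ge2$ agents seek to solve

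$$\min_{x\in\mathcal X}f(x),\qquad f=\sum_{i=1}^Nf^i.\tag{3}$$

Throughout, $\mathcal X\subseteq\mathbb R^d$ is closed and convex, the optimal set $\mathcal X^*$ is nonempty, and each $f^i$ is convex and $L$-Lipschitz on $\mathbb R^d$. In [1] the Lipschitz condition is stated only on $\mathcal X$. We impose it globally, as the oracle estimates of [5] do, because Gaussian queries can leave $\mathcal X$.

**2.2. Gossip Algorithm.** The agents are the nodes of a connected undirected graph. At times $k=1,2,\dots$, links are drawn independently from a fixed distribution that gives every link positive probability. The two endpoints of the drawn link are *active*.

Let $\chi_k^i$ be the indicator that agent $i$ is active at time $k$, and put

$$\pi^i=\mathbb E\chi^i_k>0,\qquad n_k^i=1+\sum_{s<k}\chi_s^i.$$

For an active agent, $\varphi_k^i$ is the average of the two active iterates. For any other agent, $\varphi_k^i=x_k^i$.

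## 3. Gradient-Free Gossip with Uncoordinated Smoothing

We first state the method and the lemmas needed to analyze it. We then prove convergence and the matching lower bound.

**Gradient-Free Gossip with Schedules $\rho^1,\dots,\rho^N$**

*Initialize:* fix $x_1^i\in\mathcal X$ for each $i$.

*Iteration ($k\ge1$):* each agent sets $x_{k+1}^i=\Pi_{\mathcal X}[\varphi_k^i-U_k^i]$, where

$$U_k^i=\frac{\chi_k^i}{n_k^i}\cdot\frac{f^i\big(x_k^i+\rho^i(n_k^i)\nu_k^i\big)-f^i(x_k^i)}{\rho^i(n_k^i)}\,\nu_k^i.\tag{4}$$

The $\nu_k^i$ are independent standard Gaussian vectors, independent of the links. The method of [1] is the case in which all schedules equal one constant multiple of $1/n$. Independent random initial points are covered by conditioning.

For $\mu\in\mathbb R$ and a standard Gaussian vector $\nu$, write $h_\mu(x)=\mathbb Eh(x+\mu\nu)$. Part (a) of the next lemma follows directly from this definition and Jensen's inequality. Part (b) is from [5].

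**Lemma 1.** *Let $h$ be convex and $L$-Lipschitz on $\mathbb R^d$.*

*(a) The function $h_\mu(x)$ is jointly convex in $(x,\mu)$, satisfies $h_\mu\ge h$, and is $L$-Lipschitz in $x$ and $L\sqrt d$-Lipschitz in $\mu$.*

*(b) For $\mu>0$, it is differentiable in $x$, and $\nabla h_\mu(x)=\mathbb E[\mu^{-1}(h(x+\mu\nu)-h(x))\nu]$.*

From now on $\mu$ denotes a vector in $\mathbb R^N$. Define

$$F(x,\mu)=\sum_if^i_{\mu^i}(x),\qquad \mu_k=(\rho^1(k),\dots,\rho^N(k)),$$

$$\bar x_k=\frac1N\sum_ix_k^i,\qquad M_k=1+\max_{s\le k}\|\bar x_s\|.$$

The next lemma contains all the probability we need. Its counter and disagreement estimates are of the kind used in [3, 4].

**Lemma 2.** *For any schedules, the following holds with probability 1. First, $x_k^i-\bar x_k\to0$ for all $i$. Second, there is a sequence $\epsilon_a\to0$ such that, simultaneously for all $a<b$ and all $z_a,\dots,z_b\in\mathcal X$,*

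$$\|\bar x_b-z_b\|^2+\frac2N\sum_{k=a}^{b-1}\frac{F(\bar x_k,\mu_k)-F(z_k,\mu_k)}k\le\|\bar x_a-z_a\|^2+2S\Lambda+\epsilon_a(S+\Lambda),\tag{5}$$

*where $S=M_b+\max_{a\le k\le b}\|z_k\|$ and $\Lambda=\sum_{k=a}^{b-1}\|z_{k+1}-z_k\|$.*

*Proof.* Fix an agent and drop its index. Since $n_k-1$ is binomial and $\mathbb En_k\ge\pi k$, Hoeffding's inequality gives $\mathbb P(n_k<\pi k/2)\le e^{-\pi^2k/2}$. Together with $\mathbb E(n_k-\pi k)^2=O(k)$ and the Cauchy–Schwarz inequality, this yields

$$\mathbb En_k^{-2}=O(k^{-2}),\qquad \mathbb E\left|\frac{\pi}{n_k}-\frac1k\right|=O(k^{-3/2}).\tag{6}$$

Also $\rho(n_k)\ge\rho(k)$, and

$$\sum_k\frac{\rho(\lceil\pi k/2\rceil)-\rho(k)}k=\sum_n\big(\rho(n)-\rho(n+1)\big)\sum_{n<k\le2n/\pi}\frac1k\le\rho(1)\ln\frac2\pi.$$

Using the tail bound again, we obtain

$$\sum_k\frac{\mathbb E[\rho(n_k)-\rho(k)]}k<\infty.\tag{7}$$

Because $\|U_k^i\|\le L\|\nu_k^i\|^2/n_k^i$, we have $\mathbb E\|U_k^i\|^2=O(k^{-2})$. Let $D_k^2=\sum_i\|x_k^i-\bar x_k\|^2$. Averaging over a link $\{i,j\}$ preserves the mean and lowers $D_k^2$ by $\|x_k^i-x_k^j\|^2/2$. By connectivity, the conditional expectation of this decrease is at least a fixed fraction of $D_k^2$. Since $\|x_{k+1}^i-\varphi_k^i\|\le\|U_k^i\|$, there is $\lambda<1$ with

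$$(\mathbb ED_{k+1}^2)^{1/2}\le\lambda(\mathbb ED_k^2)^{1/2}+O(1/k).$$

Hence $\mathbb ED_k^2=O(k^{-2})$, and $D_k\to0$ almost surely.

For every $z\in\mathcal X$, nonexpansiveness of the projection gives

$$
\begin{aligned}
N\|\bar x_{k+1}-z\|^2&\le\sum_i\|\varphi_k^i-U_k^i-z\|^2\\
&\le N\|\bar x_k-z\|^2-2\sum_i\langle U_k^i,\bar x_k-z\rangle+\Big(D_k+\sum_i\|U_k^i\|\Big)^2.
\end{aligned}
$$

Put $g_k^i=\nabla f^i_{\rho^i(n_k^i)}(x_k^i)$ and $\eta_k=N^{-1}\sum_i(U_k^i-g_k^i/k)$. By Lemma 1, $\|g_k^i\|\le L$ and

$$\langle g_k^i,\bar x_k-z\rangle\ge f^i_{\rho^i(k)}(\bar x_k)-f^i_{\rho^i(k)}(z)-2LD_k-2L\sqrt d\,\big(\rho^i(n_k^i)-\rho^i(k)\big).$$

Combining the last two displays, we get

$$\|\bar x_{k+1}-z\|^2\le\|\bar x_k-z\|^2-\frac{2}{Nk}\big[F(\bar x_k,\mu_k)-F(z,\mu_k)\big]-2\langle\eta_k,\bar x_k-z\rangle+e_k.\tag{8}$$

Here $e_k\ge0$ does not depend on $z$, and $\sum_k\mathbb Ee_k<\infty$ by (7) and the moment bounds.

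Given the history before time $k$, the mean of $\eta_k$ is $N^{-1}\sum_i(\pi^i/n_k^i-1/k)g_k^i$. These means are almost surely absolutely summable by (6). Moreover, $\mathbb E\|\eta_k\|^2=O(k^{-2})$. By the convergence theorem for $L^2$-bounded martingales, both $\sum_k\eta_k$ and $\sum_k\langle\eta_k,\bar x_k\rangle/M_k$ converge almost surely.

Fix an outcome on which these series and $\sum_ke_k$ converge. Since $M_k$ is nondecreasing, summation by parts gives

$$\Big|\sum_{k=a}^{b-1}\langle\eta_k,\bar x_k\rangle\Big|\le2M_b\sup_{c\ge a}\Big|\sum_{k=a}^c\frac{\langle\eta_k,\bar x_k\rangle}{M_k}\Big|,\qquad
\Big|\sum_{k=a}^{b-1}\langle\eta_k,z_k\rangle\Big|\le(S+\Lambda)\sup_{c\ge a}\Big\|\sum_{k=a}^c\eta_k\Big\|.$$

Both suprema tend to zero as $a\to\infty$. To obtain (5), sum (8) with $z=z_k$ and use

$$\|\bar x_{k+1}-z_{k+1}\|^2\le\|\bar x_{k+1}-z_k\|^2+2S\|z_{k+1}-z_k\|.\qquad\square$$

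Next we rewrite (1) scale by scale. For a schedule $\rho$ and $j\ge0$, define

$$r_j=4^{-j}\rho(1),\qquad I_j=\{n:r_{j+1}<\rho(n)\le r_j\},\qquad\tau_j=r_j\sum_{n\in I_j}\frac1n.\tag{9}$$

The sets $I_j$ are consecutive finite intervals of integers, possibly empty. Condition (2) says that $\tau\in\ell^1$.

**Lemma 3.** *A schedule satisfies (1) if and only if $\tau\in\ell^p$.*

*Proof.* Let $t_j=\sum_{\rho(n)>r_{j+1}}1/n$. Since $r_jt_j=\sum_{l\le j}4^{l-j}\tau_l$, we have $\tau\in\ell^p$ if and only if $(r_jt_j)\in\ell^p$. With $H_n$ the harmonic numbers,

$$\sum_j(r_jt_j)^p=\sum_n(H_n^p-H_{n-1}^p)\sum_{j:\,r_{j+1}<\rho(n)}r_j^p.$$

The inner sum is comparable to $\rho(n)^p$. For $n\ge2$, the factor before it is comparable to $(\ln n)^{p-1}/n$. $\square$

The number of agents enters through the following estimate, which measures how far a convex function of $N$ variables is from being homogeneous.

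**Lemma 4.** *Let $\Phi:\mathbb R^N\to\mathbb R$ be convex and $L'$-Lipschitz for $|\cdot|$, with $\Phi(0)=0$. Let $0<\beta\le1$, $r_0>0$, and $r_j=4^{-j}r_0$. There are $\gamma_j\ge0$, with $\|\gamma\|_{\ell^q}$ bounded in terms of $N,L',\beta$ only, such that*

$$\beta\Phi(\mu/\beta)-\Phi(\mu)\le\gamma_jr_j\qquad\text{whenever }\mu\in\mathbb R_+^N,\ \ r_{j+1}<|\mu|\le r_j.$$

*Proof.* We may take $L'=1$. Let $\Omega=\{\omega\in\mathbb R^N_+:|\omega|=1\}$ and $g_j(\omega)=\Phi(r_j\omega)/r_j$ for $j\in\mathbb Z$. By convexity, $\Phi(r\omega)/r$ is nondecreasing in $r>0$, so $g_{j+1}\le g_j$. Put $\Delta_j=\max_\Omega(g_j-g_{j+1})\in[0,2]$. The compact convex sets

$$P_j=\{b\in[-3,3]^N:\langle b,\omega\rangle\le g_j(\omega)\text{ for all }\omega\in\Omega\}$$

decrease with $j$.

Choose $\omega$ attaining $\Delta_j$ and a subgradient $a$ of $g_j$ at $\omega$. Then $a\in[-1,1]^N$. The vector $b=a+(g_j(\omega)-\langle a,\omega\rangle)\mathbf 1$ lies in $P_j$ and satisfies $\langle b,\omega\rangle=g_j(\omega)$. As $\|\omega\|\le1$, every $b'\in P_{j+1}$ satisfies

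$$\langle b-b',\omega/\|\omega\|\rangle\ge\Delta_j.$$

Thus a cap of height $\Delta_j$ of the ball $b+\mathbb B$ lies in $P_j+\mathbb B$ and outside $P_{j+1}+\mathbb B$. Such a cap has volume at least $c_N\Delta_j^{(N+1)/2}$, with $c_N>0$. These caps are disjoint and lie in $[-4,4]^N$, so $\sum_j\Delta_j^q\le8^N/c_N$.

Finally, let $s=\lceil\log_4(1/\beta)\rceil$. For $\mu$ as in the statement and $\omega=\mu/|\mu|$,

$$\beta\Phi(\mu/\beta)-\Phi(\mu)\le|\mu|\big(g_{j-s}(\omega)-g_{j+1}(\omega)\big).$$

Hence $\gamma_j=\Delta_{j-s}+\dots+\Delta_j$ has the required properties. $\square$

We also need to stay well inside a shrinking convex set while moving only a bounded distance.

**Lemma 5.** *Let $K_0\supseteq K_1\supseteq\cdots$ be a finite or infinite sequence of nonempty compact convex sets in an axis-parallel cube of side $W$ in $\mathbb R^d$. There are $c_j\in K_j$ such that $\sum_j\|c_{j+1}-c_j\|\le C_dW$ and*

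$$c_j\in3^{-d}y+(1-3^{-d})K_j\qquad\text{for every }y\in K_j.\tag{10}$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Divide the indices into phases. At the first index of a phase, choose a coordinate in which the current set has the largest width, and let its range be $[c-w/2,c+w/2]$. If $w=0$, all remaining sets are the same point, and we choose that point. Otherwise the phase lasts as long as the width in this coordinate is at least $3w/4$. Let $H$ be the hyperplane on which the coordinate equals $c$.

During the phase, the range of the coordinate on $K_j$ contains $[c-w/4,c+w/4]$. So for each $y\in K_j$ there is $y_1\in K_j$ with $y'=y/3+2y_1/3\in K_j\cap H$. Choose $c_j$ by applying the induction hypothesis to the sets $K_j\cap H$ of this phase. Then $c_j\in3^{1-d}y'+(1-3^{1-d})K_j$, which implies (10) by convexity.

The movement within the phase is at most $C_{d-1}w$, and the jump to the next phase is at most $\sqrt d\,w$. Each completed phase lowers the sum of the $d$ coordinate widths by at least $w/4$. The values of $w$ over all phases therefore sum to at most $(4d+1)W$. $\square$

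We now construct the comparison sequence for (5). The difficulty is that the direction of $\mu_k$ can change indefinitely, so the exact minimizers of $F(\cdot,\mu_k)$ need not form a path of finite length.

**Lemma 6.** *Suppose that all schedules satisfy (1), that $0\in\mathcal X^*$, and that $f(0)=0$. Given $R\ge1$ and $0<\theta\le1$, put*

$$\mathcal X_R=\mathcal X\cap R\mathbb B,\qquad\Phi(\mu)=\min_{x\in\mathcal X_R}F(x,\mu).$$

*There are $\zeta_k\in\mathcal X_R$, converging to a point of $\mathcal X^*$, with $\sum_k\|\zeta_{k+1}-\zeta_k\|\le C_dR$ and*

$$\sum_k\frac{F\big((1-\theta)w+\theta\zeta_k,\mu_k\big)-\Phi(\mu_k)}k\le C(\theta)\qquad\text{for all }w\in\mathcal X^*\cap\mathcal X_R.\tag{11}$$

*The constant $C(\theta)$ does not depend on $R$ or $w$.*

*Proof.* The schedule $\rho(k)=|\mu_k|=\sum_i\rho^i(k)$ satisfies (1). We use the notation (9) for it, so $\tau\in\ell^p$. Set

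$$L'=L\sqrt d,\qquad\kappa=3^{-d},\qquad\sigma=\frac1{4d},\qquad\beta=\theta\kappa\sigma.$$

By Lemma 1, $\Phi$ is convex and $L'$-Lipschitz, with $\Phi(0)=0$. Let $\gamma_j$ be given by Lemma 4, and define

$$K_j=\{x\in\mathcal X_R:f(x)\le L'r_j/\beta\}.$$

Every $K_j$ contains $\mathcal X^*\cap\mathcal X_R$. If $|\mu|\le r_j$, every minimizer $y$ of $F(\cdot,\mu/\beta)$ over $\mathcal X_R$ lies in $K_j$, because $f(y)\le\Phi(\mu/\beta)\le L'r_j/\beta$.

*Step 1: comparing $K_j$ with a later set.* Let $V(j,l)=\operatorname{vol}(K_j+4^{-l}R\mathbb B)$. Call a pair of nonnegative integers $(j,l)$ *good* if $V(j,l)\le\frac32V(j+l,l)$, and *bad* otherwise. Every pair $(j,0)$ is good.

For fixed $l\ge1$, the sequence $V(\cdot,l)$ is nonincreasing, and any two of its values differ by a factor at most $(2\cdot4^l)^d$. Each residue class modulo $l$ therefore contains at most $C_dl$ indices $j$ with $(j,l)$ bad. In all there are at most $C_dl^2$ such indices.

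Let $l_j$ be the largest $l\le j$ for which $(j,l)$ is good. Either $l_j=j$ or $(j,l_j+1)$ is bad. Since $\sum_ll^22^{-l}<\infty$, it follows that

$$\sum_j2^{-l_j}\le C_d.\tag{12}$$

Put $J(j)=\min_{i\ge j}(i+l_i)$. Then $J$ is nondecreasing, $j\le J(j)\le j+l_j$, and

$$\sum_j4^{j-J(j)}\le\sum_j\sum_{i\ge j}4^{j-i-l_i}\le C_d.\tag{13}$$

Apply Lemma 5 to the nested sets $K_{J(j)}$ to obtain points $c_j$.

*Step 2: an approximate minimizer close to $c_j$.* Let $\mu\in\mathbb R^N_+$ satisfy $r_{j+1}<|\mu|\le r_j$, and let $y\in K_j$ minimize $F(\cdot,\mu/\beta)$ over $\mathcal X_R$. Put

$$A=K_j+4^{-l_j}R\mathbb B,\qquad A'=K_{J(j)}+4^{-l_j}R\mathbb B.$$

By Step 1, $\operatorname{vol}A\le\frac32\operatorname{vol}A'$. Both $A'$ and $\sigma y+(1-\sigma)A'$ lie in $A$. Since $(1-\sigma)^d\ge3/4$, their volumes sum to at least $\frac74\operatorname{vol}A'$, so they intersect. Hence there are $w_1,y'\in K_{J(j)}$ with

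$$\|\sigma y+(1-\sigma)w_1-y'\|\le2\cdot4^{-l_j}R.$$

By (10), $c_j=\kappa y'+(1-\kappa)w_2$ for some $w_2\in K_{J(j)}$. Define

$$\zeta=\kappa\sigma y+\kappa(1-\sigma)w_1+(1-\kappa)w_2.$$

Then $\zeta\in K_j$ and $\|\zeta-c_j\|\le2\cdot4^{-l_j}R$.

For any $w\in\mathcal X^*\cap\mathcal X_R$, we can write $(1-\theta)w+\theta\zeta=\beta y+(1-\beta)w_3$ with $w_3\in K_{J(j)}$. Joint convexity and Lemma 4 give

$$F\big((1-\theta)w+\theta\zeta,\mu\big)\le\beta\Phi(\mu/\beta)+(1-\beta)f(w_3)\le\Phi(\mu)+\gamma_jr_j+L'r_{J(j)}/\beta.\tag{14}$$

*Step 3: the sequence.* Divide $(0,r_j]$ into $2^{l_j}$ equal intervals, and group the indices $k\in I_j$ by the interval containing $|\mu_k|$. Each group consists of consecutive indices. Since every coordinate of $\mu_k$ is nonincreasing, two indices in one group satisfy

$$|\mu_k-\mu_{k'}|=\big||\mu_k|-|\mu_{k'}|\big|\le2^{-l_j}r_j.$$

Throughout a group, let $\zeta_k$ be the point that Step 2 assigns to the first $\mu_k$ of that group. By Lemma 5 and (12),

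$$\sum_k\|\zeta_{k+1}-\zeta_k\|\le\sum_j\|c_{j+1}-c_j\|+\sum_j2^{l_j}\cdot4\cdot4^{-l_j}R\le C_dR.$$

So $\zeta_k$ converges. Its limit lies in $\bigcap_jK_j\subseteq\mathcal X^*$.

By (14) and the Lipschitz bounds in $\mu$, the sum in (11) is at most

$$\sum_j\tau_j\Big(\gamma_j+\frac{L'}\beta4^{j-J(j)}+2L'2^{-l_j}\Big).$$

By Lemma 4, (12), and (13), the sequence in parentheses has an $\ell^q$ norm bounded independently of $R$. Hölder's inequality proves (11). $\square$

The first main result follows from Lemmas 2 and 6.

**Theorem 7.** *Under the assumptions of Section 2, suppose that each of the schedules $\rho^1,\dots,\rho^N$ satisfies (1). Then, almost surely, the iterates of all agents in method (4) have a common limit, and this limit belongs to $\mathcal X^*$.*

*Proof.* After translating and subtracting a constant, we may assume that $0\in\mathcal X^*$ and $f(0)=0$. Fix an outcome for which Lemma 2 holds.

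Suppose first that $\bar x_k$ is unbounded. Then there are indices $b$ for which $R=M_b=1+\|\bar x_b\|$ is arbitrarily large. Fix $\theta<1/2$, apply Lemma 6 with this $R$, and use (5) with $a=1$ and $z_k=\theta\zeta_k$. We have $S\le2R$ and $\Lambda\le\theta C_dR$. Also $F(\bar x_k,\mu_k)\ge\Phi(\mu_k)$ for $k\le b$. For large $R$, this gives

$$(R-1-\theta R)^2\le(\|\bar x_1\|+\theta R)^2+C(\theta)+4\theta C_dR^2+\epsilon_1(2+C_d)R.$$

Dividing by $R^2$ and letting $R\to\infty$ yields $(1-\theta)^2\le\theta^2+4\theta C_d$. This is false for small $\theta$, so $\bar x_k$ is bounded.

Now apply Lemma 6 with $R=\sup_kM_k$ and $\theta=1/2$, and let $\zeta_\infty=\lim_k\zeta_k$. For $w\in\mathcal X^*\cap\mathcal X_R$, put $z_k=(w+\zeta_k)/2$. The terms of (11) are nonnegative, so its tails tend to zero. Hence (5) gives

$$\sup_{b>a}\|\bar x_b-z_b\|^2\le\|\bar x_a-z_a\|^2+o(1)\qquad(a\to\infty).$$

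Consequently,

$$\big\|\bar x_k-(w+\zeta_\infty)/2\big\|\ \text{ converges for every }w\in\mathcal X^*\cap\mathcal X_R.\tag{15}$$

Taking $a=1$ in (5) also shows that

$$\sum_k\frac{F(\bar x_k,\mu_k)-\Phi(\mu_k)}k<\infty.$$

Since $\Phi(\mu_k)\to0$ and $0\le f(\bar x_k)\le F(\bar x_k,\mu_k)$, a subsequence of $\bar x_k$ converges to some $\hat x\in\mathcal X^*\cap\mathcal X_R$. Use (15) with $w=\hat x$ and with $w=\zeta_\infty$ in the identity

$$\|\bar x_k-\hat x\|^2=2\Big\|\bar x_k-\frac{\hat x+\zeta_\infty}2\Big\|^2-\|\bar x_k-\zeta_\infty\|^2+\frac12\|\hat x-\zeta_\infty\|^2.$$

The left side converges, and the subsequence shows that its limit is zero. Finally, $x_k^i-\bar x_k\to0$ by Lemma 2. $\square$

For the lower bound we reverse the volume estimate of Lemma 4. The next lemma removes caps of prescribed heights, in a prescribed order, provided that their total volume is small.

**Lemma 8.** *Let $\varepsilon>0$, and let $\delta_0,\delta_1,\ldots>0$ satisfy $2^{N-1}\sum_j\delta_j^q<\varepsilon^N$. There are $v_j\in[1,1+\varepsilon]^{N-1}$ and $h_j\in[-\varepsilon,0]$ such that*

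$$h_j-h_{j+1}\le\delta_j,\qquad h_l-h_j-\|v_l-v_j\|^2\le-\delta_j\quad(l>j).$$

*Proof.* Start with $A_0=[1,1+\varepsilon]^{N-1}\times(-\infty,0]$. Choose $(v_j,h_j)\in A_j$ with the largest last coordinate, and put

$$A_{j+1}=\{(v,h)\in A_j:h\le h_j+\|v-v_j\|^2-\delta_j\}.$$

Each $A_j$ is closed, and lowering the last coordinate of a point keeps it in $A_j$. In particular, $(v_j,h_j-\delta_j)\in A_{j+1}$. So the construction continues indefinitely, and both inequalities hold.

A point removed at step $j$ satisfies $h_j-\delta_j<h\le h_j$ and $\|v-v_j\|^2<\delta_j$. The removed volume is thus at most $\delta_j(2\sqrt{\delta_j})^{N-1}=2^{N-1}\delta_j^q$. The part of $A_0$ with $h\ge-\varepsilon$ has volume $\varepsilon^N$, so it is never exhausted. Hence $h_j\ge-\varepsilon$ for all $j$. $\square$

**Theorem 9.** *Let $N\ge2$, let $\rho$ be a schedule that violates (1), and let $\varepsilon_0>0$. For $x=(u,y,t)\in\mathbb R\times\mathbb R^N\times\mathbb R$, define*

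$$f^i(x)=t/N+(-y^i)^+,\qquad i=1,\dots,N.$$

*There are schedules satisfying*

$$\rho/16\le\rho^i\le\rho,\qquad\rho^i\le(1+\varepsilon_0)\rho^{i'}\qquad\text{for all }i,i',$$

*and a compact convex set $\mathcal X\subset\mathbb R^{N+2}$ with $\mathcal X^*=[-1,1]\times\{0\}\times\{0\}$, for which the following holds. On every network of Section 2.2 and from all initial points in $\mathcal X$, the first coordinate $u_k^i$ of each agent's iterate almost surely satisfies*

$$\liminf_{k\to\infty}u_k^i=-1,\qquad\limsup_{k\to\infty}u_k^i=1.$$

*Proof.* Replacing $\rho$ by $\rho/16$, we may aim for $\rho\le\rho^i\le16\rho$ instead. We use the notation (9) and fix $0<\varepsilon\le1/(60N)$.

*Step 1: heights and signs.* By Lemma 3, $\tau\notin\ell^p$. By the converse of Hölder's inequality, there is a nonnegative $\delta'\in\ell^q$ with $\sum_j\tau_j\delta_j'=\infty$. Put $\delta_j=c\sum_{l\ge j}2^{j-l}\delta_l'$. For small $c>0$, this positive sequence satisfies the hypothesis of Lemma 8, and

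$$\delta_{j+1}\le2\delta_j,\qquad\sum_j\tau_j\delta_j=\infty.$$

Partition the indices $j\ge0$ into consecutive finite intervals $\mathcal J_1,\mathcal J_2,\dots$ with $\sum_{j\in\mathcal J_m}\tau_j\delta_j\ge m$. Set $s_j=(-1)^m$ for $j\in\mathcal J_m$.

Take $v_j,h_j$ from Lemma 8 and define vectors in $\mathbb R^N$ by

$$\omega_j=(v_j,1),\qquad b_j=\tfrac14\mathbf 1+\big(2(v_j-\mathbf 1),\ h_j-\|v_j\|^2+N-1\big).$$

Every coordinate of $b_j$ is within $3N\varepsilon$ of $1/4$, so it lies in $[0.2,0.3]$. Expanding the inner product gives $\langle b_l-b_j,\omega_j\rangle=h_l-h_j-\|v_l-v_j\|^2$. Therefore

$$\langle b_l-b_j,\omega_j\rangle\le\begin{cases}-\delta_j,&l>j,\\ \delta_l+\dots+\delta_{j-1},&l<j.\end{cases}\tag{16}$$

*Step 2: the schedules.* Let $\xi$ be a scalar standard Gaussian variable, and define $Q(b)$ by $\mathbb P(\xi>Q(b))=b$. On $[0.2,0.3]$ we have $1/2\le Q\le1$. Set

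$$\rho^i(n)=\frac{r_j\omega_j^i}{Q(b_j^i)}\qquad(n\in I_j).\tag{17}$$

This value lies in $[r_j,4r_j]$. Since $4r_{j+1}=r_j$, each $\rho^i$ is a schedule, and $\rho\le\rho^i\le16\rho$. As $\varepsilon\to0$, the ratios $\omega_j^i/Q(b_j^i)$ tend to $1/Q(1/4)$ uniformly in $i$ and $j$. Choosing $\varepsilon$ small at the outset therefore ensures $\rho^i\le(1+\varepsilon_0)\rho^{i'}$.

*Step 3: the constraint set.* Let $\mathcal X$ consist of the points with $|u|\le1$, $\|y\|_\infty\le2r_0$, $t\le2Nr_0$, and

$$t\ge\langle b_l,y\rangle-\delta_lr_l\,\frac{7+s_lu}8\qquad\text{for all }l\ge0.\tag{18}$$

This set is compact and convex. It contains the segment $[-1,1]\times\{0\}\times\{0\}$, on which $f=0$. For a cluster point $b_\infty$ of $(b_l)$, (18) implies $t\ge\langle b_\infty,y\rangle$. Hence $f(x)\ge0.2\sum_i|y^i|$ on $\mathcal X$, and the segment is exactly $\mathcal X^*$.

We claim that $\mathcal X$ also contains the points

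$$z^j=\big(s_j,\ r_j\omega_j,\ r_j\langle b_j,\omega_j\rangle-\delta_jr_j\big).$$

Only (18) needs checking. It is an equality for $l=j$, and it follows from (16) for $l>j$. For $l<j$, it follows from

$$r_j\big(\langle b_l-b_j,\omega_j\rangle+\delta_j\big)\le r_j\delta_l(2^{j-l+1}-1)\le\tfrac34\,4^{j-l}r_j\delta_l=\tfrac34\delta_lr_l.$$

*Step 4: the smoothed objective favors $u=s_j$.* Let $\psi(a,r)=\mathbb E(r\xi-a)^+$. Then $F(x,\mu)=t+\sum_i\psi(y^i,\mu^i)$. For $r>0$ and $0<b<1$, the convex function $a\mapsto ba+\psi(a,r)$ has derivative $b-\mathbb P(r\xi>a)$, so it is minimized at $a=rQ(b)$. When $k\in I_j$, $b=b_j^i$, and $r=\mu_k^i$, this minimizer is $r_j\omega_j^i$ by (17).

Using (18) with $l=j$, we obtain for all $x\in\mathcal X$ and $k\in I_j$

$$
\begin{aligned}
F(x,\mu_k)&\ge\sum_i\big[b_j^iy^i+\psi(y^i,\mu_k^i)\big]-\delta_jr_j\frac{7+s_ju}8\\
&\ge F(z^j,\mu_k)+\frac{\delta_jr_j}8(1-s_ju).
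\end{aligned}\tag{19}
$$

*Step 5: oscillation.* Fix an outcome for which Lemma 2 holds. The times in $\bigcup_{j\in\mathcal J_m}I_j$ form a nonempty interval $[a,b-1]$, and $a\to\infty$ as $m\to\infty$. Apply (5) with $z_k=z^j$ for $k\in I_j$, $j\in\mathcal J_m$, and with $z_b=z_{b-1}$.

These points share their first coordinate, and $\|z^j-(s_j,0,0)\|=O(r_j)$. Since $\sum_jr_j<\infty$, the length $\Lambda$ is bounded independently of $m$. As $\mathcal X$ is compact, the right side of (5) is at most a finite constant $C$ independent of $m$. Write $\bar u_k\in[-1,1]$ for the first coordinate of $\bar x_k$. By (19),

$$\frac1{4N}\Big(\sum_{j\in\mathcal J_m}\tau_j\delta_j\Big)\min_{a\le k<b}\big(1-(-1)^m\bar u_k\big)\le C.$$

The minimum is therefore at most $4NC/m$. Even values of $m$ give $\limsup_k\bar u_k=1$, and odd values give $\liminf_k\bar u_k=-1$. The same holds for every agent, because $x_k^i-\bar x_k\to0$. $\square$

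The example extends to every $d>N+2$ by constraining the extra coordinates to be zero. The two theorems thus give a characterization.

**Corollary 10.** *Fix a network of $N\ge2$ agents, a dimension $d\ge N+2$, and a schedule $\rho$. Method (4) converges almost surely for every problem of Section 2.1 and every choice of schedules $\rho^i\le\rho$ if and only if $\rho$ satisfies (1).*

*Remark 11.* Suppose that $\rho(n)=1/(\ln n\,(\ln\ln n)^\alpha)$ for large $n$. The terms of (1) are then $1/(n\ln n\,(\ln\ln n)^{\alpha p})$. So (1) holds exactly when

$$\alpha>\frac{N-1}{N+1}.$$

The critical exponent is $1/3$ for two agents and $1/2$ for three. The choice $\alpha=1$ violates (2), yet it is safe for every $N$. Each $\alpha<1$ becomes unsafe once the number of agents and the dimension are large enough.

*Remark 12.* What matters is the number of different schedules. If at most $N'$ are in use, where $2\le N'\le N$, Corollary 10 holds with $N'$ in place of $N$ in (1) and in the dimension bound. For sufficiency, regard $F$ as a function of $N'$ smoothing parameters in Lemmas 4 and 6, with $L'=NL\sqrt d$. For necessity, use the example for $N'$ agents, and give every other agent the zero objective and the schedule $\rho^1$.

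In particular, let $N\ge3$ and $1/3<\alpha\le(N-1)/(N+1)$ in Remark 11. Any one of the schedules produced by Theorem 9 would ensure convergence if all agents adopted it. The oscillation is then caused by the mismatch between the agents.

## 4. Conclusion

We have found the exact decay condition under which agents may choose nonincreasing smoothing schedules independently in the gossip-based gradient-free method. For globally Lipschitz convex objectives, condition (1) is sufficient in every dimension. It cannot be weakened for constrained problems in dimension at least $N+2$. Both directions rest on the volume of a spherical cap in the $N$-dimensional space of smoothing parameters.

Our example uses a constraint set and a dimension that grows with $N$. The exact thresholds for unconstrained problems and for $d<N+2$ are not determined here.
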